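\documentclass[10pt, oneside]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Dinf}{D_{\infty}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{\bfseries Notes on the sharp runtime of A* sampling,\\ with many modes and in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Exact sampling is a basic subroutine in both inference and data compression.
A* sampling draws from a target $Q$ by a branch-and-bound search among samples from a proposal $P$.
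Markou showed that on the real line, with a unimodal density ratio, its expected number of steps is $\mathcal{O}(\Dinf+1)$, where $\Dinf=\log\sup dQ/dP$.
We make this result exact and then remove both restrictions.
For unimodal ratios we give a formula for the expected number of steps, whose largest possible value is $1+2\log((1+e^{\Dinf})/2)$.
We also find the exact worst case for every number of modes.
For product proposals on $\mathbb{R}^d$, one explicit integral determines the expected number of steps for \emph{every} bounded ratio, up to factors that depend only on $d$.
A single peak of bounded eccentricity costs at most $(2+o(1))\Dinf$ steps in every fixed dimension, and the constant $2$ is optimal.
Finally, our method proves the conjecture of Flamich, Markou and Hern\'andez-Lobato that the dyadic variant of the algorithm has linear runtime.
\end{abstract}

\section*{Introduction \& Related Work}

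\textbf{Introduction:}
Let $r=dQ/dP$, $\rmax=\sup r$ and $\Dinf=\log\rmax$, with natural logarithms.
Let $T$ be the number of steps of A* sampling \cite{maddison2014} when each region is split at its sample, a variant known as AS*.
For unimodal $r$ on the line, Markou \cite{markou2022} proves
\begin{equation*}
    \E[T]\le 4\alpha \Dinf+4\alpha\log 2+22\approx 13.9\,\Dinf+31.6,\qquad \alpha=1/\log(4/3).
\end{equation*}
(The theorem there is stated with $2\alpha$, and its proof ends with $4\alpha$.)
We prove the following.
\begin{itemize}
    \item \emph{The exact worst case on the line} (Theorem~\ref{thm:line}). For unimodal $r$,
    \begin{equation*}
        \E[T]\le 1+2\log\frac{1+\rmax}{2}\le 2\Dinf+1,
    \end{equation*}
    and the first inequality is attained for every $\rmax$.
    We also determine the worst case for $k$ modes exactly. It equals $2k\log(1+(\rmax-1)/k)+\mathcal{O}(k)$.
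    \item \emph{Dyadic splitting} (Theorem~\ref{thm:dyadic}). If regions are split into halves of equal probability, the worst case over unimodal $r$ is $2\log_2\rmax+\mathcal{O}(1)$.
    \item \emph{Every instance in every dimension} (Theorem~\ref{thm:instance}). With no shape assumption on $r$, and even with loose bounds, $72^{-d}\Lambda\le\E[T]\le 20^d\Lambda$ for an explicit integral $\Lambda$.
    It follows that for $d\ge2$ the worst case over quasiconcave $r$ has order $\rmax^{1-1/d}$, so unimodality alone no longer gives a linear runtime.
    \item \emph{Linear runtime in every dimension} (Theorem~\ref{thm:linear}). We define a quantity $\kappa\ge 1$, which equals $1$ for unimodal ratios on the line.
    For fixed $d$ and bounded $\kappa$ we have $\E[T]\le(2+o(1))\Dinf$, and $2$ cannot be lowered.
\end{itemize}
For $d\ge2$ we assume a product proposal.
The constants in Theorem~\ref{thm:instance} and the additive term in Theorem~\ref{thm:linear} grow at least exponentially with $d$, so these results do not make the algorithm efficient in high dimension.

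\textbf{Related work:}
With one global bound, A* sampling takes $\rmax$ steps on average \cite{maddison2014}.
The linear bound for unimodal ratios was stated in \cite{flamich2022} and proved in \cite{markou2022}.
The closest later work is Flamich's thesis \cite[Theorem 5.2.1]{flamichthesis}, which gives a simpler proof and a tighter linear bound, again for one-dimensional unimodal ratios; see also the survey \cite{survey}.
Since our bound is attained, no bound in terms of $\Dinf$ can be smaller.
The thesis also discusses multivariate variants based on supporting hyperplanes, whereas we analyse the box splitting of \cite{maddison2014}.
The effect of several modes was measured experimentally in \cite{flamich2022}, where the linear runtime of dyadic splitting was conjectured.
We know of no earlier proof of that conjecture.
The greedy samplers of \cite{gprs,grc} take $\mathcal{O}(D_{\mathrm{KL}}+1)$ steps for unimodal ratios on the line, which can be far fewer.
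They are different algorithms and need the normalised ratio, which A* sampling does not.

We borrow several ideas.
The Poisson description of the algorithm is from \cite{maddison2016}; see also \cite{lielgamal}.
The use of widths of superlevel sets is from \cite{markou2022}.
When $Q$ is uniform on one interval, AS* reduces to the shrinkage procedure of slice sampling \cite{neal}, whose expected cost is computed in \cite{yallup,campbell}, so that special case of Lemma~\ref{lem:exact} is known.
Our search tree is the squarish $k$-d tree of \cite{squarish}, and in one dimension it is Kakutani's interval splitting \cite{vanzwet}.
Lemmas~\ref{lem:1d}(a) and~\ref{lem:cells}(a) are estimates of the kind found in those papers, proved here with the constants we need.
Describing the cost of branch-and-bound by an integral follows work on certified Lipschitz optimisation \cite{hansen,bachoc}.

\section*{Proof of a runtime identity for A* sampling}

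\begin{assumption}[Product proposal, bounded ratio]
The proposal $P$ is a product of $d$ distributions on $\mathbb{R}$ with continuous CDFs.
The target satisfies $Q\ll P$, and $r$ is a fixed version of $dQ/dP$ with $\rmax=\sup r<\infty$.
\end{assumption}

As in \cite{markou2022}, we write each coordinate as the quantile of a uniform variable.
Quantile functions are increasing, so this respects axis-parallel cuts and creates no new modes on the line.
From now on $P$ is uniform on $\Omega=(0,1)^d$, and all lengths and suprema refer to these coordinates.
A \emph{box} is a product of nonempty open subintervals of $(0,1)$, and $\ell(B)$ is the length of the longest side of a box $B$.
Distances and diameters use the maximum norm $\|\cdot\|$, and $C(x,s)=\{y\in\Omega:\|y-x\|<s\}$.

\begin{definition}[Bounding function]
A bounding function is a measurable map $M$ from boxes to $[0,\infty)$ such that $M(B)\ge\sup_B r$, and $M(B)\le M(B')$ whenever $B\subseteq B'$.
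It is \emph{exact} if $M(B)=\sup_B r$ for all $B$.
\end{definition}

\begin{definition}[Search tree]\label{def:tree}
Let $\Pi$ be a Poisson process of unit intensity on $\Omega\times(0,\infty)$, whose last coordinate we call time.
Start from the single cell $\Omega$ and go through the points of $\Pi$ in order of time.
When $(x,t)$ falls in the current cell $B$, put $(X_B,t_B)=(x,t)$ and cut $B$ into two boxes, its children, across its longest side.
Ties between sides go to the lowest coordinate.
In AS* the cut passes through $X_B$, and in AD* it bisects the side.
The boxes that arise are the \emph{nodes}, and $B_t(x)$ denotes the cell containing $x$ just before time $t$.
\end{definition}

Equivalently, the relative positions of the $X_B$ in their boxes are independent and uniform, and given all of them, the increments $t_B-t_{\mathrm{parent}(B)}$ are independent exponentials of rate $P(B)$.
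The root's increment is measured from time $0$.
The variables $-\log t_B$ are the truncated Gumbels of \cite{maddison2014}; see \cite{maddison2016}.
For a uniform proposal on a cube, the AS* rule is the one used in the experiments of \cite{maddison2014}.

\begin{definition}[Algorithm, number of steps]
A node $B$ has \emph{key} $t_B/M(B)$ and \emph{score} $t_B/r(X_B)$, with $t/0=\infty$.
The algorithm keeps a frontier, initially $\{\Omega\}$, and the least score seen, initially $\infty$.
While the least key in the frontier is below the least score seen, it \emph{expands} a node with that key: it evaluates the node's score and replaces the node by its children.
It returns the location with the least score.
We write $T$ for the number of expanded nodes, which is the number of evaluations of $r$.
\end{definition}

We use the Mecke equation \cite[Chapter 4]{lastpenrose}: for measurable $f\ge0$,
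\begin{equation}\label{eq:mecke}
    \E\sum_{p\in\Pi}f(p,\Pi\setminus\{p\})=\int\E f(p,\Pi)\,dp .
\end{equation}
The same identity holds for sums over ordered pairs of distinct points, with both points removed on the left and a double integral on the right.

\begin{lemma}[Runtime identity]\label{lem:identity}
Let $\tau=\tau(\Pi)=\min_{(x,t)\in\Pi}t/r(x)$.
Then $\tau\sim\mathrm{Exp}(1)$.
For both AS* and AD*, almost surely $T<\infty$ and every node with $t_B<\tau M(B)$ is expanded.
For every measurable set $\mathcal{A}$ of point--box pairs,
\begin{equation}\label{eq:identity}
    \E\,\#\{B\text{ expanded}:(X_B,B)\in\mathcal{A}\}
    =\int_\Omega\int_0^\infty\Prob\big(t<\tau M(B_t(x)),\ (x,B_t(x))\in\mathcal{A}\big)\,dt\,dx .
\end{equation}
\end{lemma}
\begin{proof}
The region $\{(x,t):t\le s\,r(x)\}$ has volume $s$, so the finite scores form a unit-rate Poisson process.
Hence $\tau\sim\mathrm{Exp}(1)$, and a unique node $B^*$ has score $\tau$.

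A node's key is at most its score, and keys do not decrease from parent to child.
While $B^*$ is unexpanded, the least score seen exceeds $\tau$ and the frontier contains $B^*$ or one of its ancestors.
The algorithm therefore continues, and expands a node with key at most $\tau$.
Such nodes have $t_B\le\tau M(\Omega)$, so there are finitely many and $B^*$ is eventually expanded.
After that, the algorithm runs until no key in the frontier is below $\tau$.
Thus it expands $B^*$ and all nodes with key below $\tau$, and no node with key above $\tau$.

Put $\tau_B=\tau(\Pi\setminus\{(X_B,t_B)\})$.
Then $\tau_B=\tau$ for $B\ne B^*$, and $\tau_{B^*}>\tau$.
So, unless $t_B=\tau_BM(B)$, the node $B$ is expanded if and only if $t_B<\tau_BM(B)$.
The cell in which a point $(x,t)$ falls is $B_t(x)$, which depends only on earlier points.
By \eqref{eq:mecke}, the expected number of nodes with $t_B=\tau_BM(B)$ is $\iint\Prob(t=\tau M(B_t(x)))\,dt\,dx$.
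This is zero, because $M(B_t(x))$ is non-increasing in $t$ and so equality holds for at most one $t$.
A second application of \eqref{eq:mecke} gives \eqref{eq:identity}.
\end{proof}

\begin{corollary}[Nodes with small bounds]\label{cor:charge}
For measurable $u\ge0$, the expected number of expanded nodes with $M(B)\le u(X_B)$ is at most $\int_\Omega u(x)\,dx$.
\end{corollary}
\begin{proof}
The inner integral in \eqref{eq:identity} is at most $\int_0^\infty\Prob(t<\tau u(x))\,dt=u(x)$.
\end{proof}

\section*{Proof of the exact worst-case runtime on the line}

In this section $d=1$ and $M$ is exact, as in \cite{markou2022}.
The algorithm is AS*, except in Theorem~\ref{thm:dyadic}.

\begin{definition}[Modes, gaps, deficit]
The ratio $r$ has \emph{at most $k$ modes} if there are points $0\le m_1\le\dots\le m_k\le1$ such that $r$ is non-decreasing on $I_0=(0,m_1)$, non-increasing on $I_k=(m_k,1)$, and quasiconvex on $I_j=(m_j,m_{j+1})$ for $0<j<k$.
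Quasiconvex means that $r(y)\le\max\{r(a),r(b)\}$ whenever $a<y<b$.
The case $k=1$ is unimodality.
We call the $I_j$ \emph{gaps} and put
\begin{equation}
    \nu(J)=\int_J(\rmax-r(x))\,dx,\qquad g_j=\nu(I_j),\qquad\text{so that}\quad\sum_{j=0}^kg_j=\rmax-1 .
\end{equation}
\end{definition}

\begin{lemma}[Only cells that touch a mode matter]\label{lem:touch}
Suppose $r$ has at most $k$ modes.
If $t<\tau M(B_t(x))$, then $t<\tau\rmax$ and the closure of $B_t(x)$ contains some $m_j$.
The converse holds if $r$ has supremum $\rmax$ on every neighbourhood of every $m_j$.
Both statements hold almost surely for fixed $x$ and $t$.
\end{lemma}
\begin{proof}
Clearly $M\le\rmax$.
If the closure contains no mode, the cell lies in one gap.
By the shape of $r$ on that gap, the cell has an endpoint $y\in\Omega$ with $r(y)\ge M(B_t(x))$.
This endpoint comes from a point $(y,s)\in\Pi$ with $s<t$, so $\tau M(B_t(x))\le\tau r(y)\le s<t$.
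For the converse, almost surely no cut falls on a mode.
A cell whose closure contains $m_j$ then contains a neighbourhood of $m_j$ intersected with $\Omega$, and so has bound $\rmax$.
\end{proof}

\begin{lemma}[Empty intervals]\label{lem:void}
For measurable $J\subseteq\Omega$, let $E(J,t)$ be the event that $t<\tau\rmax$ and $\Pi$ has no point in $J\times(0,t)$.
Then
\begin{equation}
    \int_0^\infty\Prob(E(J,t))\,dt=\frac{\rmax}{1+\nu(J)} .
\end{equation}
\end{lemma}
\begin{proof}
The event says that $\Pi$ misses the union of $\{(y,s):s\le t\,r(y)/\rmax\}$ and $J\times(0,t)$.
The first set has area $t/\rmax$, and the second adds $t\,\nu(J)/\rmax$.
Hence $\Prob(E(J,t))=\exp(-t(1+\nu(J))/\rmax)$, which we integrate over $t$.
\end{proof}

\begin{lemma}[Exact runtime for a unimodal ratio]\label{lem:exact}
Let $r$ be unimodal with mode $m$, and let $J_x$ be the open interval between $m$ and $x$.
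Then
\begin{equation}\label{eq:exact}
    \E[T]=\int_0^1\frac{\rmax\,dx}{1+\nu(J_x)}=\log(1+g_0)+\log(1+g_1)+\int_0^1\frac{Q(dx)}{1+\nu(J_x)} .
\end{equation}
In particular, $\E[T]\ge\Dinf$.
\end{lemma}
\begin{proof}
The closure of $B_t(x)$ contains $m$ exactly when $\Pi$ has no point in $J_x\times(0,t)$.
By both parts of Lemma~\ref{lem:touch}, the event $t<\tau M(B_t(x))$ is almost surely $E(J_x,t)$.
Lemmas~\ref{lem:identity} and~\ref{lem:void} give the first equality.
For the second, write $\rmax\,dx=\nu(dx)+Q(dx)$ and substitute $v=\nu(J_x)$ in the $\nu$-integral on each side of $m$.
Finally, $(1+g_0)(1+g_1)\ge1+g_0+g_1=\rmax$.
\end{proof}

\begin{definition}[Worst-case function]
Let $\psi(b)=2\log(1+b)-b/(1+b)$.
For $R\ge1$ and $k\ge1$ define
\begin{equation}\label{eq:W}
    W_k(R)=1+\max\big\{2\log(1+a)+(k-1)\psi(b)\ :\ a,b\ge0,\ 2a+(k-1)b=R-1\big\}.
\end{equation}
\end{definition}

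\begin{theorem}[Exact worst case with $k$ modes]\label{thm:line}
For every $k\ge1$ and $R\ge1$, the maximum of $\E[T]$ over ratios with at most $k$ modes and $\rmax=R$ is attained and equals $W_k(R)$.
Moreover,
\begin{equation}\label{eq:Wbounds}
    W_1(R)=1+2\log\frac{1+R}{2},\qquad
    -k\le W_k(R)-2k\log\Big(1+\frac{R-1}{k}\Big)\le1,\qquad
    \lim_{k\to\infty}W_k(R)=R .
\end{equation}
\end{theorem}
\begin{proof}
Let $x\in I_j$.
If the closure of $B_t(x)$ contains a mode, it contains a mode at an end of $I_j$.
For $0<j<k$, Lemma~\ref{lem:touch} therefore places the event $t<\tau M(B_t(x))$ inside
\begin{equation*}
    E((m_j,x),t)\cup E((x,m_{j+1}),t).
\end{equation*}
The intersection of these two events is almost surely $E(I_j,t)$.
For $j\in\{0,k\}$ only one such event is needed.
Lemma~\ref{lem:void} and inclusion--exclusion give
\begin{equation}\label{eq:first}
    \int_0^\infty\Prob\big(t<\tau M(B_t(x))\big)\,dt\le R\,H_j(v(x)),
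\end{equation}
where $v(x)=\nu((m_j,x))$ for $j\ge1$, $v(x)=\nu((x,m_1))$ for $j=0$, and
\begin{equation*}
    H_j(v)=\begin{cases}\dfrac1{1+v}, & j\in\{0,k\},\\[2ex] \dfrac1{1+v}+\dfrac1{1+g_j-v}-\dfrac1{1+g_j}, & 0<j<k.\end{cases}
\end{equation*}
We have $H_j\le1$ on $[0,g_j]$.
In the second case this holds because $H_j$ is convex and equals $1$ at both ends.
Integrating \eqref{eq:first} with $R\,dx=\nu(dx)+Q(dx)$ yields
\begin{equation}\label{eq:second}
    \E[T]\le\sum_{j=0}^k\Big(\int_0^{g_j}H_j(v)\,dv+Q(I_j)\Big)
    =1+\log(1+g_0)+\log(1+g_k)+\sum_{j=1}^{k-1}\psi(g_j).
\end{equation}
The function $\psi$ is concave, since $\psi''(b)=-2b/(1+b)^3$.
Averaging $g_0$ with $g_k$, and averaging the other $g_j$ among themselves, shows that the right side is at most $W_k(R)$.

For equality, take maximisers $a,b$ in \eqref{eq:W}.
Place $k$ closed intervals of length $1/(kR)$ in $[0,1]$, with spaces of length $b/R$ between them and $a/R$ at each end.
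These lengths add up to $1$.
Let $r=R$ on the intervals and $r=0$ elsewhere, and let the $m_j$ be their midpoints.
The converse in Lemma~\ref{lem:touch} makes \eqref{eq:first} an equality.
Wherever $r(x)>0$ we have $H_j(v(x))=1$, so \eqref{eq:second} is an equality too.
Here $g_0=g_k=a$ and the other $g_j$ equal $b$, so $\E[T]=W_k(R)$.

It remains to check \eqref{eq:Wbounds}.
For $k=1$ the constraint forces $a=(R-1)/2$.
The upper estimate follows from $\psi(b)\le2\log(1+b)$, concavity of the logarithm and $a+(k-1)b\le R-1$.
For the lower estimate take $b=2a=(R-1)/k$, and use $\psi(b)\ge2\log(1+b)-1$ and $\log(1+a)\ge\log(1+b)-\log2$.
Last, concavity with $\psi(0)=0$ and $\psi'(0)=1$ gives $W_k(R)\le R$, and the choice $a=0$ gives the limit.
\end{proof}

The functions $W_k$ thus lead from the unimodal case to the runtime $\rmax$ of the global-bound algorithm.
We now turn to the conjecture of \cite{flamich2022}.

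\begin{theorem}[Linear runtime of AD*]\label{thm:dyadic}
For unimodal $r$, AD* satisfies $\E[T]\le2\log_2\rmax+7$.
For every value of $\rmax$, some unimodal $r$ has $\E[T]\ge2\log_2\rmax-21$.
\end{theorem}
\begin{proof}
Let $m$ be the mode and $n=\lfloor\log_2\rmax\rfloor$.
Nodes at depth $j\ge0$ have length $2^{-j}$.
Call $B$ \emph{near} if $\dist(B,m)<|B|/2$.
There are at most two near nodes at each depth, and so at most $2n+1$ up to depth $n$.
A deeper near node has $|X_B-m|<3/(2\rmax)$.
Corollary~\ref{cor:charge}, with $u=\rmax$ on this range and $u=0$ elsewhere, shows that at most $3$ of these are expanded on average.
If $B$ is not near, then $|X_B-m|\le3\dist(B,m)$, and unimodality gives $M(B)\le r(m+(X_B-m)/3)$.
Since $\int_0^1r(m+(x-m)/3)\,dx\le3$, at most $3$ such nodes are expanded on average.
The total is at most $2n+7$.

For the lower bound, let $Q$ be uniform on the interval of length $1/\rmax$ centred at $1/2$.
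At each depth $j\ge1$, the two nodes with endpoint $1/2$ have $M(B)=\rmax$ and $\E[t_B]<2^{j+1}$.
Put $s_j=(2^{j+1}/\rmax)^{1/2}$.
By Lemma~\ref{lem:identity} and Markov's inequality, each of these nodes stays unexpanded with probability at most $\Prob(\tau\le s_j)+\Prob(t_B\ge s_j\rmax)\le2s_j$.
Hence
\begin{equation*}
    \E[T]\ge1+2n-4\sum_{j=1}^ns_j\ge1+2n-\frac{4\sqrt2}{1-2^{-1/2}}\ge2\log_2\rmax-21 .\qedhere
\end{equation*}
\end{proof}

\section*{Proof of the runtime bounds in any dimension}

The algorithm in this section is AS*.
We bound $T$ by dividing the nodes into two groups according to their geometry.
In one group we count every node, whether or not it is expanded.
In the other the bounds are small, and Corollary~\ref{cor:charge} applies.
This avoids having to control the dependence between $\tau$ and the tree.

\begin{lemma}[Counting intervals]\label{lem:1d}
Consider the tree with $d=1$.
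\begin{enumerate}
    \item[(a)] For an interval $J$ and $\lambda>0$, the expected number of nodes with $|B|>\lambda$ and $X_B\in J$ is at most $2|J|/\lambda$.
    \item[(b)] For $z\in[0,1]$, $\varepsilon>0$ and $0<\delta\le1$, the expected number of nodes that have $\delta<|B|<1$ and meet $C(z,\varepsilon|B|)$ is at most $2(1+2\varepsilon)\log(1/\delta)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:mecke}, the expectation is $\int_J\int_0^\infty\Prob(|B_t(x)|>\lambda)\,dt\,dx$.
The cuts made before time $t$ form a Poisson process of rate $t$.
So $|B_t(x)|$ is stochastically at most $(\xi_1+\xi_2)/t$, where $\xi_1,\xi_2\sim\mathrm{Exp}(1)$ are independent.
The inner integral is therefore at most $\E[\xi_1+\xi_2]/\lambda=2/\lambda$.

(b) An interval $(a,a+u)$ with $0<a<1-u$ is a node exactly when $\Pi$ has points $(a,s)$ and $(a+u,t)$, and no point in $(a,a+u)\times(0,\max\{s,t\})$.
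By the Mecke equation for pairs, these nodes have intensity $\iint e^{-u\max\{s,t\}}\,ds\,dt=2/u^2$ with respect to $da\,du$.
Likewise, the nodes $(0,u)$ and $(1-u,1)$ each have intensity $\int e^{-ut}\,dt=1/u$ with respect to $du$.

Put $y_1=z$ and $y_2=1-z$.
The interval $(a,a+u)$ meets $C(z,\varepsilon u)$ exactly when $z-(1+\varepsilon)u<a<z+\varepsilon u$.
The values of $a\in(0,1-u)$ with this property form an interval of length
\begin{equation*}
    (1+2\varepsilon)u-\sum_{i=1}^2\big((1+\varepsilon)u-y_i\big)_+ .
\end{equation*}
Let $u_i=y_i/(1+\varepsilon)$.
The two boundary intervals qualify when $u>u_1$ and $u>u_2$ respectively.
For $u>u_i$ we have $(1+\varepsilon)u-y_i\ge u-u_i$, so the expectation is at most
\begin{equation*}
    \int_\delta^1\frac{2(1+2\varepsilon)}{u}\,du+\sum_{i=1}^2\int_{u_i}^\infty\Big(\frac1u-\frac{2(u-u_i)}{u^2}\Big)_+du .
\end{equation*}
Each integrand in the sum vanishes beyond $2u_i$, and its integral is at most $1-\log2<1/2$.
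\end{proof}

\begin{definition}[Partition at a scale]
For $\lambda>0$, let $\K_\lambda$ be the set of nodes with $\ell(B)\le\lambda$ whose proper ancestors all have longest side greater than $\lambda$.
For $\lambda\ge1$ this is $\{\Omega\}$.
\end{definition}

\begin{lemma}[Counting boxes]\label{lem:cells}
Almost surely, $\K_\lambda$ is a finite partition of $\Omega$ up to boundaries.
Let $J$ be a box with $\ell(J)\le s$.
\begin{enumerate}
    \item[(a)] The expected number of members of $\K_\lambda$ that meet $J$ is at most $(1+2s/\lambda)^d$.
    \item[(b)] If $\lambda\ge2s$, then $J$ lies in a single member of $\K_\lambda$ with probability at least $(1-2s/\lambda)^d$.
    \item[(c)] For $z\in[0,1]^d$, $\varepsilon>0$ and $0<\delta\le1$, the expected number of nodes that have $\delta<\ell(B)<1$ and meet $C(z,\varepsilon\ell(B))$ is at most $(1+4\varepsilon)^d\,(2d\log(1/\delta)+d)$.
\end{enumerate}
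\end{lemma}
\begin{proof}
Take independent one-dimensional trees $\mathcal{T}_1,\dots,\mathcal{T}_d$, with partitions $\K^1_\lambda,\dots,\K^d_\lambda$.
Build a \emph{product tree} by the longest-side rule, always cutting a side $I$ in coordinate $i$ at the point where $\mathcal{T}_i$ cuts $I$.
Along a fixed sequence of left and right moves from the root, no node of any $\mathcal{T}_i$ is used twice.
The cuts along this path thus have independent uniform relative positions, just as in the search tree.
So the path has the same law in both trees.
By linearity, the expected number of nodes with any given property of the node and its ancestors is the same in both.
All three quantities are expectations of this kind, since the probability in (b) is the expected number of members of $\K_\lambda$ containing $J$.
We may therefore work in the product tree.

A side of length at most $\lambda$ is never cut while another side exceeds $\lambda$.
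Hence in the product tree $\K_\lambda$ consists of all products of members of $\K^1_\lambda,\dots,\K^d_\lambda$.
By Lemma~\ref{lem:1d}(a), the expected number of nodes with $\ell(B)>\lambda$ is finite.
This carries over to the search tree and proves the first assertion.

Let $N_i$ be the number of cut points of $\K^i_\lambda$ in the $i$th side of $J$.
The $N_i$ are independent, and $\E[N_i]\le2s/\lambda$.
The count in (a) is $\prod_i(1+N_i)$, and the event in (b) is that all $N_i$ vanish.
Both claims follow.

For (c), let $B$ be a node with $\ell(B)<1$ whose longest side is $I$, in coordinate $i$.
Each other side has length at most $|I|$.
Its parent interval was a longest side when it was cut, so that parent has length at least $|I|$, and almost surely more.
Thus the side in coordinate $j\ne i$ belongs to $\K^j_{|I|}$.
Given $\mathcal{T}_i$, the expected number of members of $\K^j_{|I|}$ at distance less than $\varepsilon|I|$ from $z_j$ is at most $1+4\varepsilon$, and these numbers are independent over $j$.
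Summing over $I$ with Lemma~\ref{lem:1d}(b), and then over $i$, gives at most
\begin{equation*}
    d\,(1+4\varepsilon)^{d-1}\big(2(1+2\varepsilon)\log(1/\delta)+1\big),
\end{equation*}
which implies (c).
\end{proof}

\begin{definition}[Local scale, runtime integral]
For a bounding function $M$, define
\begin{equation}
    \rho(x)=\inf\{\delta>0:\delta^dM(C(x,\delta))\ge1\}\qquad\text{and}\qquad\Lambda=\int_\Omega\rho(x)^{-d}\,dx .
\end{equation}
\end{definition}

The function $\delta^dM(C(x,\delta))$ is non-decreasing in $\delta$.
Since $C(x,1)=\Omega$ and $M(\Omega)\ge1$, we have $M(\Omega)^{-1/d}\le\rho\le1$.
Since $C(x,\delta)\subseteq C(y,\delta+\|x-y\|)$, we also have $|\rho(x)-\rho(y)|\le\|x-y\|$.

\begin{theorem}[Runtime of AS* on every instance]\label{thm:instance}
For every dimension $d$, bounded ratio $r$ and bounding function $M$,
\begin{equation}
    72^{-d}\Lambda\le\E[T]\le20^d\Lambda .
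\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Suppose $\ell(B)<\rho(X_B)$.
For every $\delta$ strictly between these numbers, $B\subseteq C(X_B,\delta)$ and so $M(B)<\delta^{-d}$.
Thus $M(B)\le\rho(X_B)^{-d}$.
By Corollary~\ref{cor:charge}, at most $\Lambda$ such nodes are expanded on average.

Let $N$ be the number of all nodes with $\ell(B)\ge\rho(X_B)$.
For $y\in\Omega$ put $\lambda_y=\rho(y)/2$ and $J_y=C(y,\lambda_y)$, and let $N_y$ count the nodes with $\ell(B)>\lambda_y$ and $X_B\in J_y$.
Build $\K_{\lambda_y}$ one cut at a time.
No cut lowers the number of cells that meet $J_y$.
Each node counted by $N_y$ raises that number by one, because its cut passes through the open set $B\cap J_y$.
Lemma~\ref{lem:cells}(a) with $s=2\lambda_y$ now gives $\E[N_y]\le5^d-1$.

Take a node counted by $N$ and write $x=X_B$.
For $y\in C(x,\rho(x)/3)$ we have $\frac23\rho(x)<\rho(y)<\frac43\rho(x)$.
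Hence $\|x-y\|<\lambda_y<\ell(B)$, so the node is counted by $N_y$.
The set of these $y$ has volume at least $(\rho(x)/3)^d$, so the integral of $\rho(y)^{-d}$ over it is at least $4^{-d}$.
Summing over nodes gives $N\le4^d\int_\Omega N_y\,\rho(y)^{-d}\,dy$.
Therefore
\begin{equation*}
    \E[T]\le\Lambda+4^d(5^d-1)\Lambda\le20^d\Lambda .
\end{equation*}

\emph{Lower bound.}
Fix $x$ and $\delta>\rho(x)$, and put $J=C(x,\delta)$, so that $M(J)\ge\delta^{-d}$.
Let $K$ be the member of $\K_{8\delta}$ containing $x$.
By Lemma~\ref{lem:cells}(b), $\Prob(J\subseteq K)\ge2^{-d}$.
Given the boxes of the tree, $t_K$ is at least an exponential variable of rate $P(K)\le(8\delta)^d$, so $\Prob(t_K\le t)\le t(8\delta)^d$.
Also $\Prob(\tau\le t\delta^d)\le t\delta^d$.

If $J\subseteq K$, $t_K>t$ and $\tau>t\delta^d$, then $B_t(x)\supseteq K\supseteq J$ and $t<\tau M(B_t(x))$.
A union bound gives
\begin{equation*}
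    \int_0^\infty\Prob\big(t<\tau M(B_t(x))\big)\,dt\ge\int_0^\infty\big(2^{-d}-t(8^d+1)\delta^d\big)_+dt=\frac{\delta^{-d}}{2\cdot4^d(8^d+1)}\ge72^{-d}\delta^{-d}.
\end{equation*}
Let $\delta$ decrease to $\rho(x)$, integrate over $x$ and apply Lemma~\ref{lem:identity}.
\end{proof}

\begin{corollary}[Superlevel sets, quasiconcave ratios]\label{cor:level}
Let $M$ be exact and $S(h)=\{x\in\Omega:r(x)>h\}$.
Then
\begin{equation}\label{eq:level}
    \Lambda=\int_0^{\rmax}P\big(\{x:\dist(x,S(h))<h^{-1/d}\}\big)\,dh .
\end{equation}
For $d\ge2$, the supremum of $\E[T]$ over quasiconcave $r$ on $\Omega$ with $\rmax=R$ lies between $72^{-d}R^{1-1/d}$ and $20^d(1+4dR^{1-1/d})$.
\end{corollary}
\begin{proof}
If $\rho(x)<\delta$, then $M(C(x,\delta))>\delta^{-d}$, so $C(x,\delta)$ meets $S(\delta^{-d})$.
Conversely, if $\|y-x\|<\delta$ and $r(y)>\delta^{-d}$, both inequalities survive a small decrease of $\delta$, so $\rho(x)<\delta$.
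Substituting this into $\Lambda=\int_0^\infty P(\rho<h^{-1/d})\,dh$ proves \eqref{eq:level}.

Suppose $S(h)$ is convex.
Thicken it by $\delta$ within $\Omega$, one coordinate at a time.
Each step preserves convexity and lengthens each section parallel to that axis by at most $2\delta$, so the volume grows by at most $2d\delta$ in total.
As $\int_0^RP(S(h))\,dh=1$, we get $\Lambda\le1+2d\int_0^Rh^{-1/d}\,dh\le1+4dR^{1-1/d}$.
If $Q$ is uniform on the slab $\{x_1<1/R\}$, the integrand in \eqref{eq:level} is at least $R^{-1/d}$, so $\Lambda\ge R^{1-1/d}$.
Theorem~\ref{thm:instance} completes the proof.
\end{proof}

A linear runtime therefore needs some control on how elongated the superlevel sets are.
Before giving such a condition, we show which constant one can hope for.

\begin{lemma}[Cost of an interior peak]\label{lem:lower}
If $r(z)=\rmax$ for some $z\in\Omega$, then for every bounding function
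\begin{equation}
    \E[T]\ge2\Dinf+\sum_{i=1}^d\log\big(4z_i(1-z_i)\big)-13 .
\end{equation}
\end{lemma}
\begin{proof}
Let $F_0=\Omega\supset F_1\supset\cdots$ be the nodes containing $z$, and let $F$ be the first that is not expanded.
For a box $B\ni z$ put $\Phi(B)=-\sum_i\log(a_ib_i)$, where $a_i$ and $b_i$ are the distances from $z_i$ to the ends of the $i$th side.
Given the side of $z$ on which it falls, a cut multiplies one of these distances by a uniform variable.
So $\Phi(F_{n+1})-\Phi(F_n)$ has conditional mean $1$ given $F_n$.
Whether $F_n$ is expanded is decided without using the relative position of $X_{F_n}$.
Hence
\begin{equation*}
    \Prob(F_n\text{ expanded})=\E\big[(\Phi(F_{n+1})-\Phi(F_n))\,\mathbf{1}\{F_n\text{ expanded}\}\big].
\end{equation*}
Summing these non-negative terms, and using $a_ib_i\le(a_i+b_i)^2/4$, gives
\begin{equation}\label{eq:potential}
    \E[T]\ge\E[\Phi(F)]-\Phi(\Omega)\ge\sum_{i=1}^d\log\big(4z_i(1-z_i)\big)-2\,\E[\log P(F)].
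\end{equation}

For $v>0$, let $\sigma_v$ be the largest $t_{F_n}$ with $P(F_n)>v$, or $0$ if there is none.
With probability $1/2$ a cut falls in the middle half of the side, and then it multiplies the volume by at most $3/4$.
So on average at most two of the $F_n$ have volume in any one range $((4/3)^jv,(4/3)^{j+1}v]$.
It follows that
\begin{equation*}
    \E[\sigma_v]=\E\sum_{n:P(F_n)>v}\frac1{P(F_n)}\le\frac2v\sum_{j\ge0}\Big(\frac34\Big)^j=\frac8v .
\end{equation*}
Since $F$ is not expanded, $t_F\ge\tau\rmax$.
Thus $P(F)>v$ implies $\sigma_v\ge\tau\rmax$.
Taking $v=u/\rmax$, we find
\begin{equation*}
    \Prob(\rmax P(F)>u)\le\Prob(\tau\le u^{-1/2})+\Prob(\sigma_v\ge\rmax u^{-1/2})\le9u^{-1/2}.
\end{equation*}
Therefore $\E[\log(\rmax P(F))]\le\int_1^\infty\min\{1,9u^{-1/2}\}\,du/u=\log81+2<6.5$.
Substituting in \eqref{eq:potential} gives the claim.
\end{proof}

\begin{definition}[Widths, eccentricity]
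Fix any partition of $\Omega$ into nonempty sets $A_1,\dots,A_k$, thought of as one set for each peak.
Let $R_j=\sup_{A_j}r$, and let $w_j(h)$ be the diameter of $\{x\in A_j:r(x)>h\}$, or $0$ if this set is empty.
The \emph{eccentricity} is
\begin{equation}
    \kappa=\sum_{j=1}^k\int_0^\infty w_j(h)^d\,dh .
\end{equation}
\end{definition}

The partition is used only in the analysis.
A set of diameter $w$ lies in a cube of volume $w^d$, so $\kappa\ge1$.
For a unimodal ratio on the line and $k=1$ we have $\kappa=1$, which is the width identity of \cite[Lemma 2]{markou2022}.

For an example in any dimension, suppose that in the original coordinates $r$ is a non-increasing function of the distance to a fixed point $m$, in a fixed norm.
Suppose also that the marginals of $P$ have densities that are positive and continuous at the coordinates of $m$.
After the quantile transformation, a ball about $m$ of small radius $s$ has diameter of order $s$ and probability of order $s^d$.
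Larger balls have diameter at most $1$ and probability bounded below.
With $k=1$ we thus have $w_1(h)^d\le c\,P(r>h)$, and so $\kappa\le c$, where $c$ depends only on $P$, $m$ and the norm.
This covers a standard Gaussian prior with a Gaussian likelihood of fixed centre and shape, however concentrated.

\begin{theorem}[Linear runtime of AS* in any dimension]\label{thm:linear}
Let $M$ be exact and write $\log^+R=\max\{0,\log R\}$.
For every $0<\eta\le1$,
\begin{equation}\label{eq:linear}
    \E[T]\le2(1+\eta)^d\sum_{j=1}^k\log^+R_j+\Big(\frac{10}{\eta}\Big)^d(k+\kappa).
\end{equation}
In particular, for $k=1$ and a constant $c_d$ depending only on $d$,
\begin{equation}\label{eq:two}
    \E[T]\le2\Dinf+c_d\Big(\kappa+\kappa^{1/(d+1)}\Dinf^{\,d/(d+1)}\Big).
\end{equation}
In no dimension can the coefficient $2$ be reduced, even when $\kappa=1$.
\end{theorem}
\begin{proof}
Put $\varepsilon=\eta/4$.
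Exactly $2^d-1$ nodes have $\ell(B)=1$, and nodes with $M(B)=0$ are never expanded.
Assign each remaining node to an index $j$ with $M(B)=\sup_{B\cap A_j}r$.

Fix $j$ with $R_j>0$.
The closures of the sets $\{x\in A_j:r(x)>h\}$, for $0<h<R_j$, are nested, nonempty and compact.
So they share a point $z\in[0,1]^d$.
Put $\delta=\max\{1,R_j\}^{-1/d}$.
A node assigned to $j$ is of one of three kinds.

\emph{First kind: $B$ meets $C(z,\varepsilon\ell(B))$ and $\ell(B)>\delta$.}
By Lemma~\ref{lem:cells}(c), the expected number of these nodes is at most $(1+\eta)^d(2\log^+R_j+d)$.

\emph{Second kind: $B$ meets $C(z,\varepsilon\ell(B))$ and $\ell(B)\le\delta$.}
Here $X_B\in C(z,(1+\varepsilon)\delta)$ and $M(B)\le R_j$.
By Corollary~\ref{cor:charge}, the expected number expanded is at most $R_j(2+2\varepsilon)^d\delta^d\le(5/2)^d$.

\emph{Third kind: $B$ misses $C(z,\varepsilon\ell(B))$.}
Every $y\in B$ then satisfies
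\begin{equation*}
    \|X_B-z\|\le\|y-z\|+\ell(B)\le(1+1/\varepsilon)\|y-z\| .
\end{equation*}
Hence $M(B)\le u(X_B)$, where, with $\sup\emptyset=0$,
\begin{equation*}
    u(x)=\sup\big\{r(y):y\in A_j,\ \|x-z\|\le(1+1/\varepsilon)\|y-z\|\big\}.
\end{equation*}
This is a non-increasing function of $\|x-z\|$.
If $u(x)>h$, the choice of $z$ gives $\|x-z\|\le(1+1/\varepsilon)w_j(h)$.
By Corollary~\ref{cor:charge}, the expected number of expanded nodes of this kind is at most
\begin{equation*}
    \int_\Omega u(x)\,dx\le(2+2/\varepsilon)^d\int_0^\infty w_j(h)^d\,dh\le\Big(\frac{10}{\eta}\Big)^d\int_0^\infty w_j(h)^d\,dh .
\end{equation*}

Summing over $j$, and using $2^d+d\,2^d+(5/2)^d\le10^d$, proves \eqref{eq:linear}.
For \eqref{eq:two}, use $(1+\eta)^d\le1+2^d\eta$ and $\kappa\ge1$.
Take $\eta=1$ if $\Dinf\le\kappa$, and $\eta=(\kappa/\Dinf)^{1/(d+1)}$ otherwise.

Finally, let $Q$ be uniform on a cube of volume $1/\rmax$ centred at $(1/2,\dots,1/2)$.
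Then $\kappa=1$, and Lemma~\ref{lem:lower} gives $\E[T]\ge2\Dinf-13$.
As $\rmax$ is arbitrary, the coefficient $2$ is optimal.
\end{proof}

\end{document}
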